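# Minimum $L_k$ path partitioning with $0<k<1$: A tight oracle bound for the concave Monge property

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partition of $n$ positive numbers into $p$ consecutive pieces, where a piece of sum $y$ costs $|y-\mu|^k$ and $0<k<1$. Suppose that an algorithm accesses the cost function by evaluating it, and remains correct under small perturbations that preserve concavity on each side of $\mu$. For $4\le p\le n-3$, we prove that it needs $\Omega(p(n-p))$ evaluations, even with randomization. The bound is unconditional, and randomized matrix searching attains it. For unrestricted algorithms and rational $k$, we give a near-linear time reduction from the decision form of $(\min,+)$-convolution with polynomially bounded integers.

*Keywords:* Partition; Lower bound; Concavity; Monge property

## 1. Introduction

A $p$-partition of a sequence $S=(x_1,\ldots,x_n)$ of positive numbers divides it into $p$ nonempty pieces of consecutive terms. Write $\sigma(P)$ for the sum of a piece $P$. For a real function $F$, the $F$-cost of the partition is $\sum_P F(\sigma(P))$. The *minimum $L_k$ path partitioning problem* asks for a $p$-partition of least cost when $F(y)=|y-\mu|^k$. We speak of a *fixed target* if $\mu$ is a constant, and of the *mean target* if $\mu=(\sum_i x_i)/p$.

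Ho, Tamir and Wu [8] approached the problem through the weights $w(r,i)=F(X_{ri})$, where $X_{ri}=x_{r+1}+\cdots+x_i$. For $k\ge1$ these have the *convex Monge property*
$$w(r,i)+w(r',i')\le w(r',i)+w(r,i'),\qquad r<r'<i<i',$$
which gives an $O(pn)$ algorithm. For $0<k<1$ and $\mu\le\min_i x_i$ the reverse inequality, the *concave Monge property*, holds. The matrix search of Klawe and Kleitman [10] then gives $O(pn\,\alpha(n))$ time, where $\alpha$ is the inverse Ackermann function. (We use the names of [8]. They are interchanged in [2,5,14].)

The first of these bounds is far from optimal. Faster algorithms for shortest $p$-link paths with convex Monge weights were given by Aggarwal, Schieber and Tokuyama [2] and by Schieber [14]. Chi and Lian [5] recently reached $O(n\log n)$ for every $p$. On the concave side, Chan's randomized matrix search [4] removes the factor $\alpha(n)$ but leaves the product $pn$.

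We know of no earlier lower bound that explains this difference. Klawe's $\Omega(n\alpha(n))$ bound [9] concerns a single search in a wider class of matrices. Kociumaka and Polak [11] proved lower bounds for paths with a bounded number of links, but in general graphs, and under the APSP and $(\min,+)$-convolution hypotheses. Both hypotheses have since been refuted by Alman and Vassilevska Williams [3].

Here we show that concavity alone cannot remove the product. For each $0<k<1$, each kind of target, all large $n$ and $4\le p\le n-3$, we construct an $L_k$ instance with polynomially bounded integer terms. On this instance, any algorithm that knows the cost only through evaluations and piecewise concavity needs $\Omega(p(n-p))$ evaluations. This remains true if the algorithm is promised that the cost is arbitrarily close to $|y-\mu|^k$. Hence, for $4\le p\le n/2$, such algorithms can improve the second bound of [8] by a factor of at most $O(\alpha(n))$. At $p=\lfloor n/2\rfloor$, convex Monge weights can be handled with $O(n\log n)$ queries, while concave Monge weights require $\Omega(n^2)$.

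Section 2 contains the construction, and Section 3 derives the lower bound and a matching upper bound. The last section treats general concave Monge weights, and gives a reduction that also applies to algorithms which exploit the formula for $F$.

## 2. A sequence with many nearly optimal partitions

We want many different piece sums to occur in partitions of almost equal, and almost optimal, cost. In our sequence a heavy term can absorb $a$ triples of light terms on its left and $b$ on its right. The prescribed number of pieces then places another cut at a position determined by $a+b$. (A link budget is used to add indices in this way in [11].) The sums of the triples form a geometric progression. This separates the sums of the heavy pieces, while the interaction of $a$ and $b$ in the cost can still be cancelled by a function of $a+b$.

Throughout this section, $f$ is either $f(y)=y^k$ with $0<k<1$, or $f(y)=-y^2$. The second function will serve for the mean target. We fix an integer $\gamma\ge18$, and assume that $n$ is large and $3\le p\le n-3$. Implied constants depend only on $k$ and $\gamma$, and later on a fixed target $\mu$. Put
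$$\eta=n^{-7},\qquad \delta=n^{-8},\qquad
M=\begin{cases}n^{\max\{\gamma+4,\lceil 2/(1-k)\rceil\}}&\text{if } f(y)=y^k,\\ n^4&\text{if } f(y)=-y^2,\end{cases}$$
$$D=f'(M),\qquad \kappa=-f''(M)/2,\qquad \omega=\kappa n^{-\gamma}.$$
The number $\omega$ will measure the error in the ties. In both cases $0<\kappa\le1$ and $|D|\le2n^4$. By Taylor's formula,
$$f(M+Y)=f(M)+DY-\kappa Y^2+O(\omega/n)\qquad\text{for } Y=O(n). \tag{1}$$
Indeed, the remainder is $O(\kappa n^3/M)$ in the first case and zero in the second.

We first describe the layout. Define integers $d,J\ge1$, $\rho$ and $L$ by
$$n-p=3d+\rho,\quad 0\le\rho\le2,\qquad p-3=(J-1)(6d+2)+L,\quad 0\le L\le6d+1.$$
The sequence is
$$S=(R_0,\ M_1,\ R_1,\ M_2,\ \ldots,\ M_J,\ R_J,\ M_{J+1}),$$
where each $M_j$ is a single *heavy* term and each $R_j$ is a run of *light* terms. The light terms have *nominal values*, which in each run follow the pattern $\ldots,3,5,6,3,5,6,\ldots$.

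- $R_0$ has $L$ terms, and ends with a 3 if it is nonempty.
- Each of $R_1,\ldots,R_{J-1}$ has $6d+1$ terms, and begins and ends with a 3.
- $R_J$ has $3d+\rho+1$ terms, and begins with a 3.

The total number of terms is $n$.

For $1\le j\le J$, group the first $3d$ terms of $R_j$ into the *right triples* of $M_j$. Group the last $3m_j$ terms of $R_{j-1}$ into its *left triples*, where $m_1=\min\{d,\lfloor L/3\rfloor\}$ and $m_j=d$ for $j>1$. All these triples are disjoint. On each side they are numbered outwards from $M_j$. For $0\le s\le d$, let $z_s$ be the term in position $3s+1$ of $R_J$. Its nominal value is 3.

**Definition 1.** Let $0\le a_j\le m_j$ and $b_j\ge0$, $1\le j\le J$, be integers with $s=\sum_j(a_j+b_j)\le d$. The *regular partition* with these parameters joins $M_j$ to its first $a_j$ left triples and its first $b_j$ right triples. It joins $M_{J+1}$ to all terms of $R_J$ after $z_s$, and leaves every other term as a singleton. It is *simple* if $a_j+b_j>0$ for at most one $j$.

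A regular partition has $n-3s-(3d+\rho-3s)=p$ pieces.

**Lemma 1.** *Suppose that each heavy term is $M+O(1)$ and each light term is within $O(n^{-2})$ of its nominal value. Then the $f$-cost of any irregular $p$-partition exceeds that of any regular one by at least $\kappa$.*

**Proof.** A piece has at most $n-p+1$ terms, and each of $R_1,\ldots,R_J$ has at least that many. Hence no piece contains two heavy terms, and exactly $p-J-1$ pieces consist of light terms only. Call them light pieces, and let $\nu(P)$ denote the sum of the nominal values in $P$.

Put $(\ell,\theta)=(k,1)$ if $f(y)=y^k$, and $(\ell,\theta)=(1,2M)$ otherwise. Up to a term independent of the partition, the cost is
$$\theta\Big(\sum_{P\text{ light}}\nu(P)^\ell+o(1)\Big). \tag{2}$$
For $y^k$, this holds because the heavy pieces cost $(J+1)M^k+O(nM^{k-1})$ in total. For $-y^2$, a heavy piece of sum $M+Y$ costs $-M^2-2MY-Y^2$. The numbers $Y$ and the sums of the light pieces add up to a constant, and their squares add up to $O(n^2)=o(M)$. In both cases, passing to nominal values changes the bracket in (2) by $O(1/n)$.

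Let $\lambda=(3^\ell+5^\ell+6^\ell)/3$ and $\Delta=\lambda-3^\ell$. By concavity, $\lambda\le(14/3)^\ell$. Give each gap of a run, including its two ends, a potential according to its place in the pattern:
$$0\ \text{ between 3 and 5},\qquad 5^\ell-\lambda\ \text{ between 5 and 6},\qquad \Delta\ \text{ between 6 and 3}.$$
These three values are strictly increasing, since $\lambda<5^\ell<6^\ell$.

For a singleton $P$, the number $\nu(P)^\ell-\lambda$ equals the potential at its right end minus the potential at its left end. A longer light piece has $\nu(P)\ge8$, and
$$8^\ell+3^\ell\ge2\cdot24^{\ell/2}>2(14/3)^\ell\ge2\lambda .$$
For such a piece, $\nu(P)^\ell-\lambda$ therefore exceeds $\Delta$, and hence the potential difference, by at least a positive constant.

Now add the numbers $\nu(P)^\ell-\lambda$ within one run. For $j\ge1$, the light pieces cover a possibly empty interval of $R_j$, so the total is at least $-\Delta$. Equality holds exactly when all of them are singletons and the interval begins and ends with a 3. If $R_0$ is nonempty, its light pieces cover a possibly empty prefix, so the total is at least minus the potential of the left end of $R_0$. Equality holds exactly when all of them are singletons and the number of terms joined to $M_1$ from the left is divisible by 3. In every run, a failure of equality costs at least a positive constant.

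Suppose that equality holds in all runs. Then each $M_j$, $j\le J$, takes $3a_j$ terms on its left and $3b_j$ on its right, for some integers $a_j,b_j$, and $M_{J+1}$ takes the terms after some $z_s$. Counting the pieces gives $\sum_j(a_j+b_j)=s\le d$, so the partition is regular. Conversely, regular partitions give equality in all runs. The lemma follows from (2), because $\theta/\kappa\to\infty$. $\square$

We next choose the actual values. For integers $0\le t\le n$, put
$$V_t=\frac{14}{\eta}\big((1+\eta)^t-1\big),\qquad H_t=\frac{28}{\eta}(V_t-14t)+196t,\qquad e_t=V_t^2-H_t .$$
The binomial theorem gives
$$V_t=14t+7\eta\,t(t-1)+O(\eta^2n^3),\qquad H_t=196t^2+O(\eta n^3),\qquad e_t=O(\eta n^3). \tag{3}$$
Since $V_{a+b}=V_a+V_b+\eta V_aV_b/14$, we have the exact identities
$$H_{a+b}=H_a+H_b+2V_aV_b,\qquad (V_a+V_b)^2=H_{a+b}+e_a+e_b. \tag{4}$$

We allow arbitrary *offsets* $A_t,B_t,C_t$, $0\le t\le d$, of absolute value at most $\kappa n^{-2}$, with $A_0=B_0=C_d=0$. They will be zero in Section 3. With $q=f(3)+f(5)+f(6)$, define
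$$Q_j(t)=qt+D(V_t-14t)-\kappa(e_t+2j\delta V_t),$$
$$\Phi_s(z)=(14D-q)s-\kappa H_s+Q_J(s)-B_s+f(z)+f(M+V_d-V_s+3-z).$$

**Lemma 2.** *The terms of $S$ can be chosen to satisfy the hypothesis of Lemma 1 and the following conditions.*

(i) *$M_j=M+j\delta$ for $j\le J$. Moreover, $z_d=3$, and the terms after $z_d$, including $M_{J+1}$, have sum $M$.*

(ii) *For $j\le J$, the first $t$ triples on either side of $M_j$ have sum $V_t$. The sum of $f$ over their individual terms is $Q_j(t)-A_t$ on the left and $Q_j(t)-B_t$ on the right.*

(iii) *$\Phi_s(z_s)=\Phi_d(3)+C_s$ for $0\le s\le d$.*

**Proof.** Give the light terms outside the triples their nominal values, and define the heavy terms by (i).

By (1) and (3),
$$\Phi_s(3)=f(3)+f(M)+DV_d+O(\kappa n^2)$$
for every $s$. For $2\le z\le4$,
$$\Phi_s'(z)\ge f'(4)-f'(M-1)\ge\kappa M .$$
For $-y^2$, the last inequality reads $2M-10\ge M$. For $y^k$, its left side tends to a positive constant and its right side to zero. Thus (iii) has a solution $z_s=3+O(n^2/M)=3+O(n^{-2})$, with $z_d=3$. Give all remaining terms of nominal value 3 the value 3.

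Each triple now has two undetermined terms $u,v$, of nominal values 5 and 6. We have $V_0=Q_j(0)=0$ and $V_t-V_{t-1}=14+O(\eta n)$. Since $|D|\eta n=O(n^{-2})$, we also have $Q_j(t)-Q_j(t-1)=q+O(n^{-2})$. So (ii) prescribes, for each triple, values
$$u+v=11+O(n^{-2}),\qquad f(u)+f(v)=f(5)+f(6)+O(n^{-2}).$$
The map $(u,v)\mapsto(u+v,f(u)+f(v))$ does not depend on $n$, and its Jacobian at $(5,6)$ is $f'(6)-f'(5)\ne0$. The inverse function theorem gives a solution within $O(n^{-2})$ of $(5,6)$. $\square$

From now on, $S$ denotes this sequence.

**Lemma 3.** *There is a number $K$ such that every regular partition has $f$-cost*
$$K+\kappa\Big(H_s-\sum_jH_{a_j+b_j}\Big)+\sum_j(A_{a_j}+B_{b_j})+C_s+O(\omega). \tag{5}$$
*The coefficient of $\kappa$ is zero for a simple partition, and at least $392$ otherwise.*

**Proof.** Let $K_0$ be the sum of $f$ over the terms of $R_0,\ldots,R_{J-1}$. By (ii), the light singletons cost
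$$K_0-\sum_j\big(Q_j(a_j)-A_{a_j}+Q_j(b_j)-B_{b_j}\big)+Q_J(s)-B_s+f(z_s).$$
The last piece costs $f(M+V_d-V_s+3-z_s)$. For the piece containing $M_j$, $j\le J$, write $a=a_j$ and $b=b_j$. By (1) and (4),
$$\begin{aligned}
&f(M+j\delta+V_a+V_b)-Q_j(a)-Q_j(b)\\
&\qquad=f(M)+Dj\delta-\kappa j^2\delta^2+(14D-q)(a+b)-\kappa H_{a+b}+O(\omega/n).
\end{aligned}$$
The first three terms on the right do not depend on the partition. Up to a constant, the total cost is therefore
$$\Phi_s(z_s)+\kappa\Big(H_s-\sum_jH_{a_j+b_j}\Big)+\sum_j(A_{a_j}+B_{b_j})+O(\omega),$$
and (iii) gives (5). The last assertion follows from the first identity in (4), since $H_0=0$ and $V_t\ge14$ for $t\ge1$. $\square$

## 3. The oracle complexity of the $L_k$ path partitioning problem, $0<k<1$

Let $F(y)=|y-\mu|^k$. We first turn $S$ into an integer instance $\hat S$ for $F$. Put $\Lambda=M^3n^{\gamma+2}$, so that $\Lambda\ge nM/\omega$, and choose integers $\hat x_i$ with $|\hat x_i-\Lambda x_i|\le1$.

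For a fixed target, use $f(y)=y^k$, let $\hat S=(\hat x_1,\ldots,\hat x_n)$, and ask for $p$ pieces. All terms exceed $\mu$ when $n$ is large. Put $\Gamma=\Lambda^k$.

For the mean target, use $f(y)=-y^2$, and let $W=\sum_{i\le n}\hat x_i$. Append the term $\hat x_{n+1}=(p+1)W^3-W$, and ask for $p+1$ pieces. Then $\mu=W^3$. Put $\tau=k(1-k)\mu^{k-2}/2$ and $\Gamma=\tau\Lambda^2$.

In both cases the terms are positive integers bounded by $n^{O(1)}$. Each $p$-partition of $S$ *induces* a partition of $\hat S$, in which the appended term, if there is one, is a singleton.

**Lemma 4.** *Every $F$-optimal partition of $\hat S$ is induced. There is a number $K_1$ such that a $p$-partition of $S$ with $f$-cost $Z$ induces a partition with $F$-cost $K_1+\Gamma(Z+O(\omega))$. Moreover,*
$$|F''(y)|=(2+o(1))\,\Gamma\kappa/\Lambda^2\qquad\text{for } y=\Lambda(M+O(n)). \tag{6}$$

**Proof.** For a fixed target, a piece $P$ of $S$ with $|P|$ terms gives a piece of cost $\Lambda^k(\sigma(P)+O(|P|/\Lambda))^k$. The derivative of $y^k$ is at most 1 on $[1,\infty)$, so the total error is $O(\Gamma n/\Lambda)=O(\Gamma\omega)$.

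For the mean target and $0\le y\le W$,
$$F(y)=\mu^k-k\mu^{k-1}y-\tau\big(y^2+O(y^3/W^3)\big). \tag{7}$$
Add (7) over the first $p$ pieces of an induced partition. The first two terms give a constant, and the cubic remainders give $O(\tau)=O(\Gamma\omega)$. Every piece of $S$ has sum $O(M)$, so the quadratic terms give $\Gamma(Z+O(nM/\Lambda))=\Gamma(Z+O(\omega))$.

In a partition that is not induced, the last piece contains further terms, of sum at least 1. Its cost does not decrease, because $\hat x_{n+1}\ge\mu$. By (7), the other pieces cost at least $k\mu^{k-1}-O(\tau W^2)$ more than in any induced partition. This is positive, since $\mu=W^3$.

Finally, $|F''(y)|=k(1-k)|y-\mu|^{k-2}$. In the range of (6), $|y-\mu|$ is $(1+o(1))\Lambda M$ for a fixed target and $(1+o(1))\mu$ for the mean target. $\square$

**Definition 2.** Let $0<\varepsilon<1$. A function $G$ is an *$\varepsilon$-perturbation* of $F$ if $G-F$ is infinitely differentiable, vanishes outside a compact interval not containing $\mu$, and satisfies $|G''-F''|\le\varepsilon|F''|$ on that interval.

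An *oracle algorithm* is given the sequence, $p$, $k$, $\mu$ and $\varepsilon$. It may evaluate an unknown $\varepsilon$-perturbation $G$ at any real points, and all other computation is free. For every such $G$, it must return a $p$-partition of least $G$-cost with probability at least $2/3$.

The function $F$ is an $\varepsilon$-perturbation of itself. Every $\varepsilon$-perturbation is concave on $(-\infty,\mu]$ and on $[\mu,\infty)$. Thus, on sequences with $\mu\le\min_ix_i$, the definition covers the algorithm of [8], and any other algorithm that is correct for all concave Monge weights.

**Theorem 5.** *Fix $0<k<1$, $0<\varepsilon<1$, and either a fixed target or the mean target. For all large $n$ and all $4\le p\le n-3$, there is a sequence of $n$ positive integers, bounded by $n^{O(1)}$, on which every oracle algorithm makes at least*
$$p(n-p)/1000$$
*evaluations in expectation when the oracle is $F(y)=|y-\mu|^k$ itself. The same holds if the algorithm must return the optimal value instead of a partition. For a fixed target, all terms of the sequence exceed $\mu$.*

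**Proof.** Use $\hat S$ with $\gamma=18$ and zero offsets, so that $\omega=\kappa\delta^2/n^2$. Until the last paragraph, $n$ and $p$ denote the parameters of Section 2. We identify partitions of $S$ with the partitions they induce. By Lemmas 1, 3 and 4, every $F$-optimal partition is simple, and every simple partition has $F$-cost within $O(\Gamma\omega)$ of the optimum.

Consider the numbers
$$T=M+j\delta+V_a+V_b,\qquad 1\le j\le J,\quad 0\le a\le m_j/4,\quad d/4<b\le d-a, \tag{8}$$
with $j,a,b$ integers. Each is the sum of a piece in a simple partition of $S$.

We claim that different index triples give numbers at least $\delta$ apart. If $(a,b)$ is the same, this is clear. Otherwise, since $a<b$, the two pairs differ in $a+b$ or in $a^2+b^2$. By (3), their values of $V_a+V_b$ then differ by at least $2\eta$. As $j\delta\le\eta$, the claim follows.

Let $N$ be the number of values in (8). For each $j$ there are at least $(m_j+1)/4$ choices of $a$, and then at least $d/2$ choices of $b$. We have $6(m_1+1)\ge L+3$, and $6(m_j+1)\ge6d+2$ for $j>1$, so $\sum_j(m_j+1)\ge p/6$. Also $d\ge(n-p)/5$. Hence
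$$N\ge p(n-p)/240. \tag{9}$$

The $N$ open intervals $I_T=(\Lambda(T-\delta/2),\Lambda(T+\delta/2))$ are disjoint. Say that a partition *meets* $I_T$ if one of its piece sums in $\hat S$ lies there. A simple partition meets at most two of these intervals. Indeed, light singletons and singletons $M_j$, $j\le J$, are too small, the appended term is too large, and at most two other pieces remain.

We now hide a small dent in one interval, a standard device in oracle complexity (see, e.g., [12]). Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1/4,1/4]$ and vanishes outside $[-1/3,1/3]$. Put
$$G_T(y)=F(y)-n\omega\Gamma\,\psi\Big(\frac{y/\Lambda-T}{\delta}\Big).$$
Then $G_T=F$ outside $I_T$, and
$$|G_T''-F''|=O\Big(\frac{n\omega\Gamma}{\Lambda^2\delta^2}\Big)=O\Big(\frac{\Gamma\kappa}{n\Lambda^2}\Big).$$
By (6), $G_T$ is an $\varepsilon$-perturbation when $n$ is large.

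Rounding moves a piece sum by at most $n\le\Lambda\delta/4$. So the simple partition associated with $T$ becomes cheaper by at least $n\omega\Gamma$ when $F$ is replaced by $G_T$. This exceeds its distance $O(\Gamma\omega)$ from the $F$-optimum. Consequently, the $G_T$-optimum is strictly smaller than the $F$-optimum, and every $G_T$-optimal partition meets $I_T$.

Run the algorithm on $F$ and on $G_T$ with the same random choices. With probability at least $1/3$, both answers are correct. If the run on $F$ makes no query in $I_T$, the two answers coincide. Hence, with probability at least $1/3$, the run on $F$ either queries $I_T$ or returns a simple partition that meets $I_T$. Summing over $T$ shows that its expected number of queries is at least $N/3-2$. If the optimal value is required, the two correct answers differ, and the bound is $N/3$.

For a fixed target, (9) completes the proof. For the mean target, apply the construction with $n-1$ and $p-1$. Since $p\ge4$, the number of queries is at least
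$$\frac{(p-1)(n-p)}{720}-2\ge\frac{p(n-p)}{960}-2,$$
which suffices for large $n$. $\square$

A matching upper bound follows from known tools. We include it because the condition $\mu\le\min_ix_i$ in [8] excludes the mean target whenever $p<n$. Splitting a cost function into intervals of convexity or concavity goes back to Eppstein [7].

Call a partial matrix $E$ *Monge* if $E_{ir}+E_{i'r'}\le E_{ir'}+E_{i'r}$ whenever $i<i'$, $r<r'$ and the four entries are defined. It is a *staircase* if its rows are defined on prefixes of nonincreasing length. It is a *double staircase* if its nonempty rows are defined on intervals whose left and right endpoints are both nonincreasing. We use two facts.

- The row minima of a Monge staircase with $h$ rows and columns in total can be found in $O(h\,\alpha(h))$ time [10], or in $O(h)$ expected time [4].
- A Monge double staircase can be split in linear time into Monge staircases, some with both orders reversed, so that each row and each column is used at most twice. See [1], and [13, Lemma 3.6] for this form.

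**Theorem 6.** *Let $\mu$ be given, and let $G$ be concave on $(-\infty,\mu]$ and on $[\mu,\infty)$. Suppose that arithmetic operations and evaluations of $G$ take constant time. For $1\le p<n$, a $p$-partition of least $G$-cost can be found in $O(p(n-p))$ expected time, or in $O(p(n-p)\,\alpha(n))$ time deterministically.*

**Proof.** Let $c(i,j)$ be the least cost of a $j$-partition of the first $i$ terms. Then $c(i,1)=G(X_{0i})$, and for $j>1$, $c(i,j)$ is the minimum of row $i$ of the matrix
$$E_{ir}=c(r,j-1)+G(X_{ri}),\qquad j-1\le r<i .$$
Only the rows $j\le i\le j+n-p$ are needed. Given the prefix sums, each entry takes constant time.

Split the entries according to whether $X_{ri}\le\mu$. In either part, the rows are defined on intervals with nondecreasing endpoints, which a linear scan finds. Within a part, concavity gives $E_{ir}+E_{i'r'}\ge E_{ir'}+E_{i'r}$ for $i<i'$ and $r<r'$. Reversing the rows therefore makes each part a Monge double staircase with $O(n-p)$ rows and columns. Apply the two facts for $j=2,\ldots,p$, and trace back the minimizers. $\square$

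## 4. Related models

We begin with arbitrary concave Monge weights $w(r,i)$, $0\le r<i\le n$, and ask for a shortest path from $0$ to $n$ with exactly $p$ links. For $\mu=0$, every $\varepsilon$-perturbation $G$ gives such weights $w(r,i)=G(X_{ri})$, and one evaluation of $G$ answers one weight query. So Theorem 5 applies. In the other direction, the proof of Theorem 6 works with one staircase for each $j$.

**Theorem 7.** *For $4\le p\le n-3$, the bounded-error randomized query complexity of the shortest $p$-link path problem with concave Monge weights is $\Theta(p(n-p))$.*

An algorithm that only has to be correct for the exact formula $|y-\mu|^k$ is not covered by Theorem 5, and we prove no unconditional superlinear time bound for it. The offsets do, however, give a reduction that applies to all algorithms.

**Theorem 8.** *Fix a rational $0<k<1$, a positive integer $c_0$, and either a fixed target or the mean target. Let $d$ be large, let $0\le m\le d$, and let $\bar A_0,\ldots,\bar A_m$, $\bar B_0,\ldots,\bar B_d$, $\bar C_0,\ldots,\bar C_d$ be integers of absolute value at most $d^{c_0}$. In $d(\log d)^{O(1)}$ time one can construct an $L_k$ path partitioning instance with $O(d)$ positive integer terms bounded by $d^{O(1)}$, and at most $3m+4$ pieces, such that any optimal partition yields, in linear time, a pair attaining*
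$$\min\{\bar A_a+\bar B_b+\bar C_{a+b}:\ 0\le a\le m,\ b\ge0,\ a+b\le d\}. \tag{10}$$

**Proof.** Subtract a constant from each sequence so that $\bar A_0=\bar B_0=\bar C_d=0$, and extend $\bar A$ by zeros. Take $p=3m+3$ and $n=p+3d$. Then $J=1$ and $m_1=m$, so the regular partitions correspond to the pairs in (10).

Let $\gamma=\max\{18,c_0+4\}$, and use the offsets
$$A_t=n\omega\bar A_t,\qquad B_t=n\omega\bar B_t,\qquad C_t=n\omega\bar C_t .$$
Their absolute values are at most $2\kappa n^{c_0+1-\gamma}\le\kappa n^{-2}$. By Lemmas 1 and 4, every optimal partition of $\hat S$ is induced by a regular one. By Lemmas 3 and 4, the pair $(a,b)$ has cost
$$K_1+\Gamma K+n\omega\Gamma\big(\bar A_a+\bar B_b+\bar C_{a+b}+O(1/n)\big).$$
Since the data are integers, every optimal pair attains (10).

To compute $\hat S$, it suffices to find each term of $S$ within $1/(2\Lambda)$. Each $z_s$ is found by bisection on $\Phi_s$, whose derivative is at least $\kappa M\ge n^{-O(1)}$. Each pair $u,v$ in Lemma 2 is found by bisection on $f(u)+f(v)$ with $u+v$ fixed. Near $(5,6)$, the derivative $f'(u)-f'(v)$ is bounded below by a positive constant. All quantities involved are polynomially bounded, and are obtained by arithmetic, fixed rational powers, and repeated squaring for $(1+\eta)^t$. Thus $O(\log n)$ bits of precision and polylogarithmic time per term suffice. $\square$

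For $m=d$, the sign of (10) tells whether $-\bar C$ is a lower bound for the $(\min,+)$-convolution of $\bar A$ and $\bar B$. This is the decision form of the convolution problem. Cygan et al. [6] showed that a $T(d)$-time algorithm for it computes the whole convolution of polynomially bounded integers in $O(d\,T(\sqrt d))$ time, up to logarithmic factors. Hence an $n^{1+o(1)}$-time algorithm for $L_k$ path partitioning, for even one rational $0<k<1$, would compute such convolutions in $n^{3/2+o(1)}$ time. By comparison, the subquadratic algorithm of [3] has an exponent close to 2.

## References

[1] A. Aggarwal, M. Klawe, Applications of generalized matrix searching to geometric algorithms, Discrete Appl. Math. 27 (1990) 3–23.

[2] A. Aggarwal, B. Schieber, T. Tokuyama, Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, Discrete Comput. Geom. 12 (1994) 263–280.

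[3] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[4] T.M. Chan, (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems, in: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2021.

[5] S. Chi, J. Lian, A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs, arXiv:2611.37194, 2026.

[6] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk, On problems equivalent to $(\min,+)$-convolution, ACM Trans. Algorithms 15 (2019) 14:1–14:25.

[7] D. Eppstein, Sequence comparison with mixed convex and concave costs, J. Algorithms 11 (1990) 85–101.

[8] P.-H. Ho, A. Tamir, B.Y. Wu, Minimum $L_k$ path partitioning—An illustration of the Monge property, Oper. Res. Lett. 36 (2008) 43–45.

[9] M.M. Klawe, Superlinear bounds for matrix searching problems, J. Algorithms 13 (1992) 55–78.

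[10] M.M. Klawe, D.J. Kleitman, An almost linear time algorithm for generalized matrix searching, SIAM J. Discrete Math. 3 (1990) 81–97.

[11] T. Kociumaka, A. Polak, Bellman–Ford is optimal for shortest hop-bounded paths, in: Proceedings of the European Symposium on Algorithms, 2023; arXiv:2211.07325.

[12] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[13] K. Papadopoulos, Monge matrix searching for lot sizing with piecewise-concave production costs, arXiv:2610.03277, 2026.

[14] B. Schieber, Computing a minimum weight $k$-link path in graphs with the concave Monge property, J. Algorithms 29 (1998) 204–222.
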